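# A $\frac{1+\ln 4}{1+\ln 2}$-Approximation Algorithm for Maximum Stable Matching with Locally One-Sided Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximum weakly stable matching when both men and women may have ties, but no acceptable pair is tied in the lists of both of its members. We call such ties locally one-sided. We give a polynomial-time algorithm with approximation ratio $\rho=\frac{1+\ln 4}{1+\ln 2}$ ($\approx 1.4094$) for these instances, improving on $\frac32$. The integrality gap of the standard linear program on this class is exactly $\rho$, and under the Unique Games Conjecture every smaller constant ratio is NP-hard. On instances with unrestricted ties, the same algorithm beats $\frac32$ whenever some maximum weakly stable matching has fewer than a third of its pairs tied at both ends.

## 1 Introduction

In the marriage model of Gale and Shapley [5], men and women rank one another, and a matching is sought that no man and woman would jointly abandon. If the lists may be incomplete and may contain ties, then a weakly stable matching always exists, but its size depends on how the ties are resolved. Maximizing the size is NP-hard, even when only the women have ties [16].

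For ties on both sides, the best known approximation ratio is $\frac32$ ($=1.5$), due to McDermid [17], with linear-time algorithms by Paluch [19] and Király [10]. It matches a lower bound of Iwama et al. [7] on the integrality gap of the standard linear program. Dudycz et al. [4] showed that it is optimal under the Small Set Expansion Hypothesis or a strengthened Unique Games Conjecture. For ties of length at most $L$, Koenemann et al. [11] obtained the ratio $\frac{3L-2}{2L-1}$.

Better ratios are known when all ties belong to one side. Iwama et al. [7] obtained $\frac{25}{17}$ ($\approx1.4706$) by letting a fractional solution guide the priorities that break ties. Lam and Plaxton [13] raised these priorities in infinitesimal steps and obtained $\ln 4$ ($\approx 1.3863$). They later reached $1+\frac1e$ ($\approx1.3679$), which equals the integrality gap [14], and $1+(1-\frac1L)^L$ for ties of length at most $L$ [15]. Huang et al. [6] obtained $\frac54$ ($=1.25$) for one-sided ties at the ends of the lists.

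One-sidedness is a hypothesis about the whole market, yet the analysis in [13] applies the stability constraint to one pair at a time. This suggests asking whether it is enough for each *pair* to be tied on only one side, where the side may vary from pair to pair. The condition holds, for example, if either side may initiate contact, and agents give a rank of its own to each partner they approached but may group the partners who approached them. We know of no earlier study of this class, and of no ratio below $\frac32$ for it.

We show that the local condition leads to a new threshold,
$$\rho=\frac{1+\ln4}{1+\ln2}\quad(\approx1.4094).$$

- We give a polynomial-time $\rho$-approximation algorithm for locally one-sided ties of arbitrary length. With unrestricted ties, its ratio is at most $\rho/(1-(3-2\rho)\theta)$ if some optimal matching has at most a fraction $\theta$ of its pairs tied at both ends. This is below $\frac32$ for $\theta<\frac13$ (Theorem 10).
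- The integrality gap for locally one-sided ties is exactly $\rho$. Moreover, if men with ties and women with ties are required to be at distance at least $1$, $3$, or $5$ in the graph of acceptable pairs, then the gap is $\frac32$, $\rho$, or $1+\frac1e$, respectively (Theorem 11).
- Assuming the Unique Games Conjecture [8], every constant ratio below $\rho$ is NP-hard for locally one-sided ties (Theorem 15). A proof of the conjecture has been announced in a preprint [18]. We keep it as a hypothesis.

Our algorithm is a symmetric version of the process of Lam and Plaxton, and our analysis builds on their charging arguments [13, 14]. We implement the process with parallel copies of each pair, a device found in salary adjustment processes [1] and in recent $\frac32$-approximation algorithms [2]. Laying out a fractional solution on intervals is an idea of Teo and Sethuraman [20]. The new difficulty is that both members of a matched couple may take part in other agents' ties. The constant $\rho$ is the cost of charging both of them.

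## 2 Stable Matching with Locally One-Sided Ties

### 2.1 The Model

An instance is a bipartite graph on a set $I$ of men and a set $J$ of women, whose edge set $E$ consists of the acceptable pairs. Each agent $v$ has a total preorder $\geq_v$ on the set $E(v)$ of pairs containing $v$. We write $>_v$ for strict preference and $=_v$ for indifference. Every acceptable partner is strictly better than being unmatched.

A pair $f=uv$ *blocks* a matching $\mu$ if each of $u$ and $v$ is unmatched or strictly prefers $f$ to its pair in $\mu$. A matching with no blocking pair is *weakly stable*.

A pair $f\in E(v)$ is *tied at* $v$ if $f=_v f'$ for some $f'\neq f$. It is *doubly tied* if it is tied at both of its ends. Let $D$ be the set of doubly tied pairs. The ties are *locally one-sided* if $D=\emptyset$.

The *separation* of an instance is the least distance in the graph between a man who has a tie and a woman who has a tie. It is odd or infinite. One-sided ties give infinite separation, and separation at least $3$ implies $D=\emptyset$.

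We use the constants
$$\lambda=\frac1{1+\ln2}\approx0.5906,\qquad \rho=2-\lambda,\qquad \kappa=3-2\rho=2\lambda-1\approx0.1812.$$

### 2.2 The Linear Programming Formulation

For $x\in\mathbb R^E$ and $F\subseteq E$, write $x(F)=\sum_{f\in F}x_f$. For $f\in E(v)$, let
$$a_v(f)=\sum_{f'>_v f}x_{f'}\qquad\text{and}\qquad b_v(f)=\sum_{f'\geq_v f}x_{f'}.$$
The standard relaxation (see [7]) maximizes $x(E)$ subject to $x\ge 0$ and
$$x(E(v))\le 1\qquad \forall v\in I\cup J,\tag{1}$$
$$b_u(f)+b_v(f)-x_f\ge1\qquad\forall f=uv\in E.\tag{2}$$
The integrality gap of a class of instances is the supremum of the ratio between the optimum of this program and the maximum size of a weakly stable matching.

**Lemma 1.** *The indicator vector of a weakly stable matching is feasible. If $x$ is feasible and $f=uv$ is not tied at $u$, then $a_u(f)+b_v(f)\ge1$.*

*Proof.* For a pair in the matching, the left side of (2) is $1$. For any other pair, $x_f=0$ and some end has a weakly better partner, so (2) holds. For the second claim, substitute $b_u(f)=a_u(f)+x_f$ in (2). □

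## 3 The Algorithm

### 3.1 Deferred Acceptance with Priorities on Both Sides

Fix a feasible $x$. In the process of [13], a rejected man slowly raises his priority, and he may propose along $f$ once it reaches $a_i(f)$. We give the women priorities as well, subject to the same rule.

An *offer* is a pair $f=ij\in E$, with $i\in I$ and $j\in J$, together with a level $y\in[0,1]$. It assigns priority
$$\max(y,\,a_i(f))\ \text{ to man } i\qquad\text{and}\qquad\max(1-y,\,a_j(f))\ \text{ to woman } j.$$
Each agent $v$ ranks offers by the priority that they assign to $v$, smallest first. Offers of equal priority are ranked by $\geq_v$, and any remaining ties are broken arbitrarily. Thus a man who raises the level makes a concession, which helps him against rivals in a woman's tie.

We will see that deferred acceptance on these offers yields a matching $\mu$ and priorities $p_v\in[0,1]$ with the following properties.

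(O1) If $v$ is unmatched, then $p_v=1$.

(O2) If $uv\in\mu$, then $p_u+p_v\ge1$.

(O3) If $f=uv\in E$, $p_u>a_u(f)$, and $p_v>a_v(f)$, then $p_u+p_v\le1$.

### 3.2 The Implementation

Polynomially many levels suffice to obtain these properties exactly. Let $Y_0$ consist of $0$, $1$, and the numbers $a_i(f)$, $b_i(f)$, and $1-a_j(f)$ for all $f=ij\in E$. Divide each interval between consecutive points of $Y_0$ into $|I|+1$ equal *steps*. Let $Y$ be the set of endpoints of steps.

The procedure $\mathrm{Round}(x)$ runs the Gale-Shapley algorithm on the bipartite multigraph of offers with levels in $Y$. It obtains a set of disjoint offers such that no offer is preferred by both of its agents to what they hold. It returns the underlying matching $\mu$.

**Algorithm 1**

1. For each $r\in\{0,\dots,|I|\}$, add the constraint $x(D)\le r$ to the linear program. If the result is feasible, compute an optimal solution $x$ and call $\mathrm{Round}(x)$.
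2. Return the largest matching found.

The added constraint is redundant for $r=|I|$. If $D=\emptyset$, a single iteration suffices.

**Lemma 2.** *$\mathrm{Round}(x)$ takes polynomial time, and $\mu$ is weakly stable.*

*Proof.* There are $O(|I||E|^2)$ offers, which gives the time bound. Suppose that $f=ij$ blocks $\mu$, and consider its offer at level $b_i(f)$. By (2), this offer assigns priority at most $b_v(f)$ to each $v\in\{i,j\}$. If $v$ is matched along $f'$, then $f>_v f'$, so the offer held by $v$ assigns $v$ priority at least $a_v(f')\ge b_v(f)$. Hence both agents prefer the new offer, a contradiction. □

**Lemma 3.** *There are priorities $p_v\in[0,1]$ that satisfy (O1), (O2), and (O3) together with $\mu$.*

*Proof.* Let $\hat p_v$ be the priority assigned to $v$ by the offer that $v$ holds, or $1$ if $v$ is unmatched. Then $\hat p$ satisfies (O1) and (O2). Also $\hat p_i\in Y$ for every man $i$, and $1-\hat p_j\in Y$ for every woman $j$.

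In each interval between consecutive points of $Y_0$, select a step whose upper endpoint is not $\hat p_i$ for any man $i$. One exists because there are $|I|+1$ steps. Map the points of $Y$ at or below the lower endpoint of this step to the lower end of the interval, and map the other points to the upper end. This defines a non-decreasing map $\phi\colon Y\to Y_0$ that fixes $Y_0$ and takes equal values at the two ends of every unselected step.

Set $p_i=\phi(\hat p_i)$ and $p_j=1-\phi(1-\hat p_j)$. Property (O1) is preserved because $\phi$ fixes $0$ and $1$. Property (O2) is preserved because $\phi$ is non-decreasing.

For (O3), let $f=ij$ satisfy $p_i>a_i(f)$ and $p_j>a_j(f)$. Since $\phi$ is non-decreasing and fixes $a_i(f)$ and $1-a_j(f)$, we have $\hat p_i>a_i(f)$ and $\hat p_j>a_j(f)$. We consider two cases.

Case 1: $\hat p_i\le1-\hat p_j$. Then $p_i\le1-p_j$.

Case 2: $1-\hat p_j<\hat p_i$. A level of $Y$ strictly between these numbers would give an offer preferred by both agents. So they are the ends of one step. That step is unselected, and hence $p_i=1-p_j$. □

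## 4 The Analysis

In the lemmas of this section, $x$ is any feasible solution, $\mu=\mathrm{Round}(x)$, and $p$ is given by Lemma 3.

### 4.1 Charges and Discounts

A *discount function* for agent $v$ is a non-increasing function $d_v\colon[0,1]\to[0,1]$ that vanishes on $(p_v,1]$. Its *volume* is $t_v=\int_0^1d_v$. For an unmatched agent we always take $d_v\equiv1$, as (O1) permits.

For $f\in E(v)$ with $x_f>0$, let $\bar d_v(f)$ be the average of $d_v$ over $[a_v(f),b_v(f)]$. We charge $v$ the amount $x_f(1-\bar d_v(f))$ for $f$. We call $f=uv$ *contested* if $x_f>0$, $p_u>a_u(f)$, and $p_v>a_v(f)$.

**Lemma 4.** *The following hold for any choice of discount functions.*

*(1) $\displaystyle\sum_{f=uv:\,x_f>0}x_f\big(2-\bar d_u(f)-\bar d_v(f)\big)\le\sum_{uv\in\mu}(2-t_u-t_v)$.*

*(2) If $x_f>0$ and $0<b\le b_v(f)$, then $\bar d_v(f)\le d_v(a_v(f))$ and $\bar d_v(f)\le\frac1b\int_0^bd_v\le t_v/b$.*

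*(3) If $x_f>0$ and $f=uv$ is not contested, then $\bar d_u(f)+\bar d_v(f)\le1$.*

*(4) If $f=uv$ is contested, then $p_u+p_v\le1$, and both $u$ and $v$ are matched.*

*Proof.* The pairs in an indifference class of $v$ share one interval, whose length is their total $x$-value. Their total charge to $v$ is therefore the integral of $1-d_v$ over that interval. Different classes have intervals with disjoint interiors, so $v$ is charged at most $1-t_v$. This is zero if $v$ is unmatched, and summing over agents gives part (1).

Part (2) holds because $d_v$ is non-negative and non-increasing. In part (3), one of the two averages is zero. In part (4), the inequality is (O3). Both priorities are positive, so both are below $1$, and (O1) applies. □

We therefore want discounts that have large total volume on every matched couple, but sum to at most $1$ on contested pairs. Define
$$\beta=\frac1{\ln4}\approx0.7213,\qquad m=\frac{\lambda}{2\beta-1}=\frac{\lambda\ln2}{1-\ln2},$$
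$$g_0(p)=m(\beta-p),\qquad g(p)=\min\big(\lambda,\max(0,g_0(p))\big).$$
The function $g$ equals $\lambda$ on $[0,1-\beta]$, decreases linearly on $[1-\beta,\beta]$, and vanishes on $[\beta,1]$. It satisfies
$$g(p)+g(1-p)=\lambda\qquad\text{and}\qquad g(p)\le1-p.\tag{3}$$
The inequality need only be checked at $p\in\{0,1-\beta,\beta,1\}$, where it follows from $\lambda<\beta<1$.

**Lemma 5.** *Every matched agent $v$ has a discount function with $t_v=g(1-p_v)$ and*
$$d_v(\xi)\le1-\frac{g(p_v)}{1-\xi}\qquad\text{for }0\le\xi<p_v.$$

*Proof.* Write $p=p_v$. By (3), the function equal to $1-g(p)/(1-\xi)$ on $[0,p)$ and to $0$ elsewhere is a discount function. It suffices to show that its volume is at least $g(1-p)=\lambda-g(p)$, since we can then scale it down.

If $p\le1-\beta$, the required volume is $0$. If $p\ge\beta$, the volume is $p>\lambda$. Otherwise the volume is $p+g_0(p)\ln(1-p)$, and we need $\psi(p)\ge0$, where
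$$\psi(p)=p-\lambda+g_0(p)\big(1+\ln(1-p)\big).$$
Using $g_0(\frac12)=\frac\lambda2$, we find
$$\psi(\tfrac12)=\tfrac12-\tfrac\lambda2(1+\ln2)=0,\qquad\psi'(\tfrac12)=1-m(1-\ln2)-\lambda=0.$$
Since $\psi''(p)=m(2-\beta-p)/(1-p)^2>0$, it follows that $\psi\ge0$. □

### 4.2 The Stability Constraint on Contested Pairs

In this subsection, the matched agents use the discount functions of Lemma 5.

**Lemma 6.** *If $f=uv$ is contested and $f\notin D$, then $\bar d_u(f)+\bar d_v(f)\le1$.*

*Proof.* We may assume that $f$ is not tied at $u$. Since $1-p_v\ge p_u$, we have $t_v=g(1-p_v)\le g(p_u)$. Part (2) of Lemma 4 gives
$$\bar d_u(f)+\bar d_v(f)\le1-\frac{g(p_u)}{1-a_u(f)}+\frac{g(p_u)}{b_v(f)}.$$
By Lemma 1, $b_v(f)\ge1-a_u(f)$, so the right side is at most $1$. □

A doubly tied pair may be undercharged, but only slightly. The proof of the next lemma is in Appendix A.1.

**Lemma 7.** *If $f=uv$ is contested, then $\bar d_u(f)+\bar d_v(f)\le1+\kappa$.*

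### 4.3 Approximation Ratio

**Lemma 8.** $x(E)-\kappa\,x(D)\le\rho|\mu|$.

*Proof.* Use the discount functions of Lemma 5. By Lemmas 6 and 7 and part (3) of Lemma 4, the left side in part (1) of Lemma 4 is at least $x(E)-\kappa x(D)$. For $uv\in\mu$, property (O2) and equation (3) give
$$t_u+t_v=g(1-p_u)+g(1-p_v)\ge g(1-p_u)+g(p_u)=\lambda.$$
So the right side is at most $(2-\lambda)|\mu|$. □

The algorithm does not depend on the discount functions, so other choices give further bounds for the same matching.

**Lemma 9.** *We have $x(E)\le\frac32|\mu|$. If the separation is at least $5$, then $x(E)\le(1+\frac1e)|\mu|$.*

*Proof.* For the first claim, let $d_v=p_v$ on $[0,p_v)$ and $0$ elsewhere for each matched agent. The discounts on a contested pair sum to at most $p_u+p_v\le1$. A matched couple has total volume $p_u^2+p_v^2\ge\frac12$. Lemma 4 gives the claim.

For the second claim, call $u$ *exposed* if some pair $uv$ is tied at $v$. No two exposed agents are adjacent, since otherwise the separation would be at most $3$. For a matched agent $v$ and $\xi<p_v$, let $d_v(\xi)=1-\frac{1-p_v}{1-\xi}$ if $v$ is exposed, and $d_v(\xi)=1$ otherwise. Let $d_v$ vanish elsewhere. The volume is $p_v$ for an agent who is not exposed. For an exposed agent it is $p_v+(1-p_v)\ln(1-p_v)\ge p_v-\frac1e$, where $0\ln0=0$. So every matched couple has total volume at least $1-\frac1e$.

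By Lemma 4, it remains to bound the discounts on a contested pair $f=uv$. We consider two cases.

Case 1: $f$ is tied at some end, say $v$. Then $u$ is exposed, $v$ is not, and $f$ is not tied at $u$. By Lemmas 1 and 4,
$$\bar d_u(f)+\bar d_v(f)\le1-\frac{1-p_u}{1-a_u(f)}+\frac{p_v}{b_v(f)}\le1.$$

Case 2: $f$ is tied at neither end. Both intervals have length $x_f$, and (2) reads $a_u(f)+a_v(f)+x_f\ge1$. Hence
$$\bar d_u(f)+\bar d_v(f)\le\frac{p_u-a_u(f)+p_v-a_v(f)}{x_f}\le1.\qquad\square$$

**Theorem 10.** *On every instance, Algorithm 1 runs in polynomial time and returns a weakly stable matching $\mu$ such that*
$$|\mu|\ge\frac{|\nu|-\kappa\,|\nu\cap D|}{\rho}$$
*for every weakly stable matching $\nu$. In particular, it is a $\rho$-approximation algorithm for locally one-sided ties. Its ratio is at most $\frac32$ on all instances, and at most $1+\frac1e$ when the separation is at least $5$.*

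*Proof.* Lemma 2 gives the running time and stability. In iteration $r=|\nu\cap D|$, Lemma 1 shows that the program is feasible and that $x(E)\ge|\nu|$. Since $x(D)\le|\nu\cap D|$, Lemma 8 gives the inequality. The last two claims follow from Lemma 9 in iteration $r=|I|$. □

## 5 The Lower Bounds

In our constructions, each *core* agent has a private *reserve*. The reserve finds only that agent acceptable, and that agent ranks the reserve strictly last. For an integer $q\ge2$, let
$$k=\lceil q\ln2\rceil\le q\qquad\text{and}\qquad\alpha=1-\tfrac1q.$$
Then $\alpha^k<\frac12$, and
$$\lim_{q\to\infty}\frac{2k+2q\alpha^k}{q+k}=\frac{2\ln2+1}{1+\ln2}=\rho.\tag{4}$$

### 5.1 The Integrality Gap

We join an instance of the kind used by Iwama et al. [7] for one-sided ties to its mirror image.

**Theorem 11.** *The integrality gap for locally one-sided ties is $\rho$. For instances of separation at least $1$, $3$, and $5$, it is $\frac32$, $\rho$, and $1+\frac1e$, respectively.*

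*Proof.* The upper bounds follow from Lemmas 8 and 9. The lower bounds $\frac32$ and $1+\frac1e$ are proved in [7], the latter for one-sided ties. It remains to approach $\rho$ with separation $3$.

The core consists of a set $A$ of $q$ men, a set $W=\{w_1,\dots,w_k\}$ of women, a set $A^*$ of $q$ women, and a set $W^*$ of $k$ men. Each man of $A$ lists $w_1,\dots,w_k$, then $A^*$ in some strict order, and then his reserve. Each woman of $W$ lists all of $A$ in one tie, and then her reserve. The lists of $A^*$ and $W^*$ are symmetric. Only $W$ and $W^*$ have ties, so the separation is $3$.

Assign $\alpha^{\ell-1}/q$ to each pair between $A$ and $w_\ell$. Assign $1-\alpha^{\ell-1}$ to the reserve pair of $w_\ell$, and $\alpha^k$ to the reserve pair of each man of $A$. Do the same in the mirror image, and assign $0$ between $A$ and $A^*$.

Every core agent has total value $1$, so (1) holds, and (2) holds for reserve pairs. For a pair between $A$ and $w_\ell$, the left side of (2) is $(1-\alpha^{\ell-1})+\alpha^{\ell-1}=1$, and likewise in the mirror image. For a pair between $A$ and $A^*$, it is $2(1-\alpha^k)>1$. So the solution is feasible, with value $2k+2q\alpha^k$.

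A weakly stable matching must match all of $W$ into $A$. Otherwise a woman of $W$ not matched into $A$ forms a blocking pair with a man of $A$ not matched into $W$. Likewise it matches all of $W^*$ into $A^*$. The remaining $q-k$ members of $A$ and $q-k$ members of $A^*$ must be matched to one another, or else two of them block. The size is therefore $q+k$, and (4) completes the proof. □

### 5.2 Hardness of Approximation

Our reduction follows the pattern of turning fractional solutions into long code tests, as in Kumar et al. [12]. It uses a theorem of Dinur et al. [3]. An additional step is needed because pairs inserted to enforce a test can also be used by the matching.

A *gadget* has three parts. The first is an instance $H$ consisting of core agents and their reserves. The second is a set $C$ of *conflicts*, each consisting of a core man and a core woman, not necessarily adjacent. The third is a finite family $(\nu_z)_{z\in\Omega}$ of weakly stable matchings of $H$, each of which matches every core agent and has the same size $c$.

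A core agent is *low* in a matching if it is matched to its reserve. Let $\Omega_v=\{z\in\Omega: v\text{ is low in }\nu_z\}$. We require
$$|\Omega_i|+|\Omega_j|<|\Omega|\qquad\forall(i,j)\in C.\tag{5}$$
A matching of $H$, stable or not, is *conflict-free* if no conflict has both members low. The gadget has *bound* $s$ if every conflict-free matching has size at most $s$.

The next two lemmas are proved in Appendix A.2. The second is a standard monotonicity property.

**Lemma 12.** *Assume the Unique Games Conjecture. Fix a gadget with bound $s$, and let $\varepsilon>0$. Consider instances formed from $K$ copies of $H$ by adding pairs called links. Each link joins man $i$ of one copy to woman $j$ of another, for some $(i,j)\in C$. Each core agent ranks its links strictly, above its reserve and below its other pairs. It is NP-hard to distinguish the following cases.*

*(Yes) In some set of at least $(1-\varepsilon)K$ copies, one can choose a matching $\nu_z$ for each copy so that the union is weakly stable in the subinstance induced by these copies.*

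*(No) Every weakly stable matching has size at most $(s+\varepsilon)K$.*

**Lemma 13.** *If $\nu$ is weakly stable in the subinstance induced by some set of agents, then the whole instance has a weakly stable matching of size at least $|\nu|$.*

We use two gadgets. In each of them, all the matchings $\nu_z$ have the same number $c_D$ of doubly tied pairs.

**Lemma 14.** *For every $q\ge2$ there are gadgets $H_1$ and $H_2$, each with a bound $s$ such that $(c-\kappa c_D)/s\to\rho$ as $q\to\infty$, with the following properties.*

*(1) In $H_1$, no acceptable pair and no conflict joins two agents with ties. In particular, $c_D=0$.*

*(2) In $H_2$, we have $c_D>c/3$, and some matching gives every core agent a first choice.*

*Proof.* (1) Let $A=[q]^k$ be a set of men. Let $W$ have one woman for each of the $kq^{k-1}$ axis-parallel lines of this grid. Each man lists the lines through him in the order of their directions $1,\dots,k$, and then his reserve. Each line lists its $q$ men in one tie, and then her reserve. Add a mirror image with women $A^*$ and men $W^*$. Let
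$$C=(A\times W)\cup(W^*\times A^*)\cup(A\times A^*),\qquad\Omega=[q]^k.$$

In $\nu_z$, a man who first agrees with $z$ in coordinate $\ell$ is matched to his line in direction $\ell$. The mirror image is treated in the same way, and all other core agents take their reserves.

Consider a line in direction $\ell$. If its men agree with $z$ in an earlier coordinate, they all have better partners. Otherwise exactly one of them is matched to it. So $\nu_z$ is a weakly stable matching, and $c=2kq^{k-1}+2q^k\alpha^k$.

For uniform $z$, a member of $A\cup A^*$ is low with probability $\alpha^k<\frac12$. A line in direction $\ell$ is low with probability $1-\alpha^{\ell-1}<1-\alpha^k$. This gives (5).

Now take a conflict-free matching, and consider the half containing $A$ and $W$. If no man of $A$ is low, every matched pair in this half meets $W$, so there are at most $|W|\le|A|$ of them. Otherwise no woman of $W$ is low, and there are at most $|A|$. Because of the conflicts $A\times A^*$, the first case applies to at least one half. So $s=q^k+kq^{k-1}$ is a bound, and $c/s\to\rho$ by (4).

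(2) Let $\Omega=[2q-1]$. Take one core man and one core woman for each of the $n=\binom{2q-1}{q-1}$ subsets of $\Omega$ of size $q-1$. Two core agents of opposite sex are adjacent if their sets are disjoint. Each core agent ties its $q$ core neighbors. Every core man is in conflict with every core woman.

In $\nu_z$, the agents whose sets contain $z$ take their reserves, and an agent with set $S\not\ni z$ is matched to $\Omega\setminus(S\cup\{z\})$. No two low agents are adjacent, so $\nu_z$ is weakly stable. Condition (5) reads $2(q-1)<2q-1$. We have
$$c=\frac{3q-2}{2q-1}\,n\qquad\text{and}\qquad c_D=\frac q{2q-1}\,n>\frac c3.$$
A conflict-free matching has no low man or no low woman, so $s=n$ is a bound. Hence $(c-\kappa c_D)/s\to(3-\kappa)/2=\rho$. Finally, the core is a regular bipartite graph, so it has a perfect matching. □

**Theorem 15.** *Assume the Unique Games Conjecture, and let $\varepsilon>0$.*

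*(1) It is NP-hard to approximate maximum weakly stable matching within $\rho-\varepsilon$ on instances of separation at least $3$, and hence on instances with locally one-sided ties.*

*(2) Let $0<\theta\le\frac13$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a weakly stable matching $\mu$ with $|\mu|\ge\big(\frac{1-\kappa\theta}{\rho}+\varepsilon\big)|\nu|$ for every weakly stable $\nu$ satisfying $|\nu\cap D|\le\theta|\nu|$.*

*Proof.* (1) Apply Lemma 12 to $H_1$, with $q$ large and a small error parameter $\varepsilon'$. The resulting instances have separation at least $3$. In the Yes case, Lemma 13 gives a weakly stable matching of size at least $(1-\varepsilon')cK$. In the No case, the optimum is at most $(s+\varepsilon')K$. The ratio of these numbers can be made arbitrarily close to $\rho$.

(2) Form a gadget from disjoint copies of $H_1$ and $H_2$, indexed by the product of their sets $\Omega$. The parameters $c$, $c_D$, and $s$ add. Choose $q$ large, and choose the numbers of copies so that $c_D/c$ is slightly below $\theta$. Then $s/c$ is arbitrarily close to $(1-\kappa\theta)/\rho$.

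Apply Lemma 12 with a small $\varepsilon'$. No link joins an $H_1$ part to an $H_2$ part. In the Yes case, apply Lemma 13 to the union of the $H_1$ parts, which has no doubly tied pair. In the $H_2$ parts, keep the chosen matchings, and give first choices to the core agents of the remaining copies. These agents cannot block.

We obtain a weakly stable $\nu$ with $|\nu|\ge(1-\varepsilon')cK$ and $|\nu\cap D|\le(c_D+O(\varepsilon'))K\le\theta|\nu|$. An algorithm with the stated guarantee would return more than $(s+\varepsilon')K$ pairs, and so would distinguish the two cases. □

## A Omitted Proofs

### A.1 The Stability Constraint on Contested Pairs

*Proof of Lemma 7.* Assume that $b_u(f)\le b_v(f)$, and let $b=\min(b_u(f),\frac12)>0$. By (2), we have $1-b\le b_v(f)$. Since $t_v\le g(p_u)$, part (2) of Lemma 4 gives
$$\bar d_v(f)\le\frac{g(p_u)}{1-b}.$$
Recall that $1+\kappa=2\lambda$. We consider two cases.

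Case 1: $p_u\le b$. We have $\bar d_u(f)\le t_u/b=(\lambda-g(p_u))/b$. Since $g(p_u)\ge g(b)$ and $b\le\frac12$,
$$\bar d_u(f)+\bar d_v(f)\le\frac{\lambda-g(b)}{b}+\frac{g(b)}{1-b}.$$
If $b\le1-\beta$, the right side is $\lambda/(1-b)\le2\lambda$. Otherwise it equals
$$\frac{g_0(1-b)}b+\frac{g_0(b)}{1-b}=2m-m(1-\beta)\Big(\frac1b+\frac1{1-b}\Big)\le2m(2\beta-1)=2\lambda.$$

Case 2: $p_u>b$. Averaging the bound of Lemma 5 over $[0,b]$ gives $\bar d_u(f)\le1+g(p_u)\ln(1-b)/b$. Let
$$\Phi(b)=\frac1{1-b}+\frac{\ln(1-b)}b=\sum_{n\ge1}\frac n{n+1}\,b^n\ge0.$$
Since $g(p_u)\le g(b)\le g_0(b)$, we obtain $\bar d_u(f)+\bar d_v(f)\le1+g_0(b)\Phi(b)$. Now
$$g_0(b)\Phi(b)=m\sum_{n\ge1}\Big(\frac{\beta n}{n+1}-\frac{n-1}n\Big)b^n.$$
The coefficients with $n\ge2$ are negative, because $\beta<\frac34\le1-n^{-2}$. So $g_0\Phi$ is concave on $(0,1)$. From $\Phi(\frac12)=2-2\ln2$ and $\Phi'(\frac12)=4\ln2$ we get
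$$(g_0\Phi)'(\tfrac12)=-2m(1-\ln2)+2\lambda\ln2=0.$$
Hence $g_0(b)\Phi(b)\le g_0(\frac12)\Phi(\frac12)=\lambda(1-\ln2)=\kappa$. □

### A.2 Hardness of Approximation

We first state two published results and derive Lemma 16 from them. We then prove Lemmas 12 and 13.

A *unique game* has vertex sets $U$ and $V$, a label set $[L]$, and constraints $(u,v,\pi)$, where $u\in U$, $v\in V$, and $\pi$ is a permutation of $[L]$. All vertices of $U$ lie in the same number of constraints. A labeling $\sigma$ satisfies $(u,v,\pi)$ if $\sigma(u)=\pi(\sigma(v))$.

**Fact A** (Khot and Regev [9]). *Assume the Unique Games Conjecture. For every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish the following cases. (Yes) Some labeling satisfies all constraints at a set of at least $(1-\zeta)|U|$ vertices of $U$. (No) Every labeling satisfies at most a fraction $\zeta$ of the constraints.*

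For $F\colon\Omega^L\to\{0,1\}$, let $\mathrm{Inf}^{\le n}_\ell(F)$ be the influence of coordinate $\ell$ up to degree $n$, under the uniform measure. These influences sum to at most $n$. The following is the case of [3, Theorem 3.1] in which the inner product vanishes.

**Fact B** (Dinur, Mossel, and Regev [3]). *Let $P$ be a symmetric, irreducible, aperiodic stochastic matrix on $\Omega$, and let $\gamma>0$. There are $n\in\mathbb N$ and $\delta>0$, independent of $L$, with the following property. If $F,F'\colon\Omega^L\to\{0,1\}$ have means at least $\gamma$ and $\langle F,P^{\otimes L}F'\rangle=0$, then some coordinate $\ell$ has $\mathrm{Inf}^{\le n}_\ell(F)\ge\delta$ and $\mathrm{Inf}^{\le n}_\ell(F')\ge\delta$.*

**Lemma 16.** *Assume the Unique Games Conjecture. Fix a gadget and $\eta>0$. Given a finite set $X$ and relations $R_{ij}\subseteq X\times X$ for $(i,j)\in C$, it is NP-hard to distinguish the following cases.*

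*(Yes) There are $X'\subseteq X$ with $|X'|\ge(1-\eta)|X|$ and $z\colon X'\to\Omega$ such that $(z(y),z(y'))\notin\Omega_i\times\Omega_j$ whenever $y,y'\in X'$ and $(y,y')\in R_{ij}$.*

*(No) For every $(i,j)\in C$ and every $S\subseteq X$ with $|S|\ge\eta|X|$, the relation $R_{ij}$ meets $S\times S$.*

*Proof.* Given a game from Fact A, let $X=U\times\Omega^L$. For $\omega\in\Omega^L$, write $\omega\circ\pi=(\omega_{\pi(\ell)})_{\ell\in[L]}$. Put $((u,\omega),(u',\omega'))$ in $R_{ij}$ if there are constraints $(u,v,\pi)$ and $(u',v,\pi')$, possibly equal, such that
$$(\omega_{\pi(\ell)},\omega'_{\pi'(\ell)})\notin\Omega_i\times\Omega_j\qquad\forall\ell\in[L].\tag{6}$$

In the Yes case, let $\sigma$ satisfy all constraints at $U'\subseteq U$. Take $X'=U'\times\Omega^L$ and $z(u,\omega)=\omega_{\sigma(u)}$. The required property is (6) at $\ell=\sigma(v)$. The set $X'$ is large enough if $\zeta\le\eta$.

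For the No case, fix $(i,j)\in C$. We first construct a matrix $P$ that vanishes on $\Omega_i\times\Omega_j$. Let $Z=\Omega\setminus(\Omega_i\cup\Omega_j)$. By (5), $|Z|>|\Omega_i\cap\Omega_j|$. Pair the elements of $\Omega_i\cap\Omega_j$ with distinct elements of $Z$, leaving some $z_0\in Z$ unpaired. Let $\iota$ swap paired elements and fix all others. Set
$$P(z,z_0)=P(z_0,z)=\frac1{|\Omega|}\ \text{ for all }z,\qquad P(z,\iota(z))=1-\frac1{|\Omega|}\ \text{ for }z\ne z_0,$$
and let the other entries be zero. Then $P$ is symmetric, stochastic, irreducible, and aperiodic, and it vanishes on $\Omega_i\times\Omega_j$. Take $n$ and $\delta$ from Fact B with $\gamma=\eta/2$.

Suppose that $|S|\ge\eta|X|$ and that $R_{ij}$ misses $S\times S$. Let $S_u=\{\omega:(u,\omega)\in S\}$. The set $U'$ of vertices $u$ for which $S_u$ has density at least $\eta/2$ satisfies $|U'|\ge\eta|U|/2$. For $u\in U'$, let $\Lambda(u)$ be the set of coordinates at which the indicator of $S_u$ has $\mathrm{Inf}^{\le n}$ at least $\delta$. Then $|\Lambda(u)|\le n/\delta$.

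Consider constraints $(u,v,\pi)$ and $(u',v,\pi')$ with $u,u'\in U'$. Condition (6) fails for all $\omega\in S_u$ and $\omega'\in S_{u'}$, so $P^{\otimes L}(\omega\circ\pi,\omega'\circ\pi')=0$. By Fact B, the sets $\pi^{-1}(\Lambda(u))$ and $\pi'^{-1}(\Lambda(u'))$ intersect.

For each $v$ adjacent to $U'$, fix one constraint $(u,v,\pi)$ with $u\in U'$, and let $\Lambda(v)=\pi^{-1}(\Lambda(u))$. Choose labels independently and uniformly from these lists. Each constraint at $U'$ is satisfied with probability at least $(\delta/n)^2$. So some labeling satisfies a fraction at least $\frac\eta2(\delta/n)^2$ of all constraints. There are finitely many conflicts, and choosing $\zeta$ below this number for each of them gives a contradiction. □

*Proof of Lemma 12.* Let $h$ be the number of agents of $H$. Choose an integer $T\ge2$ and $0<\eta\le\varepsilon$ with $2\eta|C|h+h/T\le\varepsilon$.

For a large constant $N$, color the ordered pairs of distinct elements of $[N]$ with colors $1,\dots,T$, so that every color occurs in $B\times B'$ whenever $|B|,|B'|\ge\eta N$. Such a coloring exists, since a random one fails with probability at most $T\,4^N(1-1/T)^{\eta N(\eta N-1)}<1$.

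Given an input of Lemma 16, take one copy of $H$ for each element of $X\times[N]$. For every $(i,j)\in C$, every $(y,y')\in R_{ij}$, and all distinct $r,r'\in[N]$, link man $i$ of copy $(y,r)$ to woman $j$ of copy $(y',r')$. Give the link the color of $(r,r')$. Men prefer links of smaller color, and women prefer links of larger color. Links of equal color are ordered arbitrarily.

In the Yes case, use $\nu_{z(y)}$ in copy $(y,r)$ for each $y\in X'$. All core agents of these copies are matched, so a link between them can block only if both of its ends are low. The property of $z$ excludes this.

In the No case, let $\mu$ be weakly stable. Since $|\mu|\le hK$, some color $\tau$ occurs on at most $hK/T$ links of $\mu$. Modify $\mu$ as follows.

- Delete the links of color $\tau$.
- Replace each link of larger color by the reserve pair of its man.
- Replace each link of smaller color by the reserve pair of its woman.

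The result is a matching $\mu'$ without links, and $|\mu'|\ge|\mu|-hK/T$. An agent who is low in $\mu'$ strictly prefers each of its links of color $\tau$ to its pair in $\mu$. Since $\mu$ is weakly stable, no link of color $\tau$ joins two agents who are low in $\mu'$.

Fix $(i,j)\in C$, and suppose that both $i$ and $j$ are low in $\mu'$ in at least $2\eta K$ copies. Then for at least $\eta|X|$ elements $y$, this happens in at least $\eta N$ of the copies $(y,r)$. Among these elements there is a pair $(y,y')\in R_{ij}$. The coloring now supplies a link of color $\tau$ with two low ends, a contradiction.

So $\mu'$ is conflict-free in all but at most $2\eta|C|K$ copies. Hence
$$|\mu|\le sK+2\eta|C|hK+hK/T\le(s+\varepsilon)K.\qquad\square$$

*Proof of Lemma 13.* Break all ties so that each agent puts its pair in $\nu$ first within its tie. Let $\mu$ be a stable matching of the resulting strict instance. Then $\mu$ is weakly stable in the original instance.

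If $|\mu|<|\nu|$, there is an alternating path $f_1,f'_1,f_2,\dots,f_r$ with $f_\ell\in\nu$, $f'_\ell\in\mu$, and both ends unmatched in $\mu$. All of its agents are matched in $\nu$, so they belong to the subinstance.

Since $f_1$ does not block $\mu$ in the strict instance, we have $r>1$, and the agent shared by $f_1$ and $f'_1$ prefers $f'_1$. By the tie-breaking rule, this preference is strict in the original instance. Since $f'_1$ does not block $\nu$, its other end weakly prefers $f_2$, and hence prefers $f_2$ in the strict instance. Continuing along the path, we find that $f_r$ blocks $\mu$ in the strict instance, a contradiction. □
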